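# Numerical stability doubles the recovery threshold of coded convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial codes recover the convolution of two sequences, split into $k_A\le k_B$ blocks, from any $k=k_A+k_B-1$ workers. This threshold is optimal among linear codes, and evaluation at roots of unity makes it numerically stable when the number $s$ of stragglers is constant. We show that it cannot be kept when $s$ is large. Consider any exact linear code whose coefficients are real numbers, complex numbers or commuting matrices. If its threshold is at most $(2-\varepsilon)k$ and $s\le k$, then its worst-case noise amplification is at least $\exp(\Omega_\varepsilon(sk_A/k))-2k$. Conversely, for any $s=O(k)$ there is a real scalar code with threshold $(2+\varepsilon)k$ and polynomial amplification. Thus, for these codes, stability costs exactly a factor of two in the threshold whenever $s=O(k)$ and $sk_A/k\gg\log k$. Noncommuting matrix embeddings do not remove the gap, whatever their size: if $s$ and $k_A$ are both proportional to $k$, every threshold up to $k+k_A/50$ forces exponential amplification.

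## I. Introduction

Coded computation protects a distributed job against slow workers, or stragglers, by giving the workers linear combinations of the input blocks. The main figure of merit is the recovery threshold, the number of workers for which the master node must wait. Polynomial codes minimize it for several bilinear tasks [1], [2], but over the reals their decoders invert badly conditioned Vandermonde matrices.

Ramamoorthy and Tang [3] addressed this problem by evaluating the polynomials at rotation and circulant matrices. Their recovery matrices inherit the conditioning of Vandermonde matrices on the unit circle, which is $O(n^{s+5.5})$ for $n$ workers and $s$ stragglers. They closed by asking for coded computation that stays stable when $s$ is large.

We study that question for convolution, the second task treated in [1], [2]. Its optimal threshold is known exactly and does not depend on $s$. It is therefore natural to expect that better evaluation points, a better basis or a better embedding would give stability at nearly the same threshold. We prove that this is false. For scalar codes and commuting embeddings we also find the threshold at which stability becomes possible.

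The reason is that convolution has no zero divisors in exact arithmetic, but has many in finite precision. Up to an exponentially small error, it splits into independent tasks on disjoint frequency bands. A code that survives many stragglers must mix the bands, and mixing creates unwanted products between them. We show that these occupy as many dimensions as the desired output.

Section II formulates the problem and Section III discusses earlier work. Section IV proves the factor-two lower bound, and Section V treats arbitrary embeddings. Section VI gives matching schemes and Section VII concludes. The auxiliary lemmas are proved in the Appendix.

## II. Problem Formulation

The master node holds blocks $a_0,\dots,a_{k_A-1}$ and $b_0,\dots,b_{k_B-1}$, where $k_A\le k_B$. It wants the $k=k_A+k_B-1$ coefficients of $a(z)b(z)$, where $a(z)=\sum a_jz^j$ and $b(z)=\sum b_jz^j$. The blocks may be matrices, or segments of two long sequences. A linear code is a bilinear identity, so it suffices to treat the smallest blocks as scalars.

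Let $P_d$ be the space of complex polynomials of degree less than $d$, with the Euclidean norm on coefficients. This is also the $L^2$ norm on the unit circle $\mathbb T$, whose measure we normalize to one. Note that $|p(z)|\le\sqrt d\,\|p\|$ on $\mathbb T$. Linear maps carry the operator norm.

As in [3], a matrix embedding cuts each block into $\ell_A$ or $\ell_B$ sub-blocks, and a worker returns all pairwise products of its coded sub-blocks. The inputs are then $a\in P_{k_A}\otimes\mathbb C^{\ell_A}$ and $b\in P_{k_B}\otimes\mathbb C^{\ell_B}$. The target is the linear map
$$\Psi(a\otimes b)=a(z)\otimes b(z)\in P_k\otimes\mathbb C^{\ell_A}\otimes\mathbb C^{\ell_B}.$$
It satisfies $\|\Psi\|\le\sqrt k$ and has a right inverse of norm at most one.

**Definition 1.** *Scheme.* A scheme with $n=\tau+s$ workers and threshold $\tau$ consists of the following linear maps.

- Encoders $U_i:P_{k_A}\otimes\mathbb C^{\ell_A}\to\mathbb C^{\ell_A}$ and $V_i:P_{k_B}\otimes\mathbb C^{\ell_B}\to\mathbb C^{\ell_B}$, of norm at most one. Worker $i$ returns $\Phi_i(a\otimes b)=U_ia\otimes V_ib$.
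- A decoder $D_S$ for every set $S$ of $\tau$ workers.

Writing $\Phi_S=(\Phi_i)_{i\in S}$, the *amplification* and the *error* of the scheme are
$$\gamma=\max_S\|D_S\|,\qquad \delta=\max_S\|\Psi-D_S\Phi_S\|.$$

The scheme is *exact* if $\delta=0$ and *scalar* if $\ell_A=\ell_B=1$. It is *commuting* if the $\ell_A\times\ell_A$ blocks of all the $U_i$ commute, and likewise for the $V_i$. Embeddings by powers of one rotation or circulant matrix are commuting. Real schemes are a special case, since complexification preserves these norms.

A perturbation of the workers' outputs can grow by a factor $\gamma$ in decoding. Suppose that $\Phi_S=G_S\Psi$ for a square recovery matrix $G_S$, and that $\|\Phi_i\|=1$. Then $\gamma\le\sqrt k\max_S\kappa(G_S)$, so a lower bound on $\gamma$ also bounds the condition number studied in [3].

Throughout, $\Gamma=2k+\gamma$ and $\log(1/0)=\infty$.

## III. Background, Related Work and Summary of Contributions

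Coded convolution was introduced by Dutta, Cadambe and Grover [4]. Yu, Maddah-Ali and Avestimehr achieved threshold $k$ [1] and proved it optimal among linear codes [2, Theorem 4]. They also showed that a bilinear algorithm with $R$ multiplications gives a code of threshold $2R-1$ [2, Theorem 3]. That factor of two is necessary for a batch of independent products when there are enough workers [5]. For convolution it is algebraically unnecessary. We show that stability brings it back.

The stable constructions in [3] and [6] have guarantees of the form $n^{O(s)}$. Random coefficients are studied in [7], [8]. Rotation embeddings were applied to convolutional layers in [9], with a partition that does not split the filter along its taps.

The negative results that we know concern particular families. They include Vandermonde matrices [10], Fourier submatrices [11], [12], Gaussian matrices [13] and Toom–Cook convolution [14]. We know of no earlier result showing that stability raises a recovery threshold by a constant factor for all linear codes.

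Our proofs borrow three ideas. Frequency localization goes back to Slepian [15]. The rank bound uses the Koszul flattening of polynomial multiplication, due to Landsberg and Ottaviani [16], which extends Strassen's equations [17]. Our scheme multiplies by evaluation on a curve, following Chudnovsky and Chudnovsky [18], and uses curves with a spectral gap [19].

### A. Summary of contributions

- Theorem 1 shows that scalar and commuting schemes are unstable below threshold $2k$ once $sk_A/k\gg\log k$. It also covers approximate schemes.
- Theorem 2 gives a constant-factor gap for embeddings of every size, when $s$ and $k_A$ are proportional to $k$.
- Theorem 3 shows that the factor two in Theorem 1 is exact. Theorem 4 shows that its exponent has the right order when $k_A$ is proportional to $k$.

**Table I.** Exact schemes with $k_A=k_B$ and $s\le k$. Lower bounds refer to $\gamma+2k$.

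| Scheme | Threshold | Amplification |
|---|---|---|
| Roots of unity, $n$ odd [3] | $k$ | $\le n^{s+O(1)}$ |
| Roots of unity, $s\le\varepsilon k$ (Theorem 4) | $\lceil(1+\varepsilon)k\rceil$ | $\le k(33/\varepsilon)^s$ |
| Every scalar or commuting scheme (Theorem 1) | $\le(2-\varepsilon)k$ | $\ge e^{\Omega_\varepsilon(s)}$ |
| Every embedding, $s\ge\sigma k$ (Theorem 2) | $\le1.01k$ | $\ge e^{\Omega_\sigma(k)}$ |
| Real scalar scheme (Theorem 3) | $(2+\varepsilon)k$ | $\le k^{O_\varepsilon(1)}$ |

## IV. Limits on Numerically Stable Coded Convolution

**Example 1.** Let $k_A=k_B=m+1$, $a=((1+z)/2)^m$ and $b=((1-z)/2)^m$. Both polynomials have maximum modulus one on $\mathbb T$, but $|ab|\le2^{-m}$ there. Numerically they are zero divisors.

### A. Splitting the frequency band

The next lemma extends Example 1 to almost all input directions.

**Lemma 1.** For every $\beta\in(0,1/10)$ there are $c_0,C_0>0$ with the following property. Divide $\mathbb T$ into $J\ge2$ equal arcs $I_j$. Suppose that $k_A/J\ge C_0\log(2k)$, and put $\xi=e^{-c_0k_A/J}$. Then there are subspaces $A_j\subset P_{k_A}$, $B_j\subset P_{k_B}$ and $O_j\subset P_k$ such that:

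1. $\dim A_j\ge(1-\beta)k_A/J$, $\dim B_j\ge(1-\beta)k_B/J$ and $\dim O_j\le2k/J$.
2. Every $p$ in $A_j$ or $B_j$ satisfies $\|p\|_{L^2(\mathbb T\setminus I_j)}\le\xi\|p\|$.
3. The summation maps from the orthogonal direct sums $\mathcal A=\bigoplus A_j$ and $\mathcal B=\bigoplus B_j$ into $P_{k_A}$ and $P_{k_B}$ have all singular values in $[1/2,2]$.
4. Let $\Pi_j$ be the orthogonal projection onto $O_j$. For $Z=(Z_{jj'})\in\mathcal A\otimes\mathcal B$,
$$\Big\|\Psi Z-\sum_j\Pi_j\Psi Z_{jj}\Big\|\le\xi\|Z\|.$$

We also use a simple property of decoders. Fix one set $S$, extend $D_S$ by zero to a map $D$ on the outputs of all $n$ workers, and write $\Phi=(\Phi_i)_{i\le n}$. Suppose that $\delta\le1/2$. Composing $D\Phi$ with the right inverse of $\Psi$ gives a map within $1/2$ of the identity. Since $\|\Phi\|\le\sqrt n$, the map $D$ is onto and
$$\sigma_{\min}(D)\ge\frac1{2\sqrt n}.\tag{1}$$

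### B. Scalar and commuting schemes

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $c>0$ such that every scalar or commuting scheme with $\tau\le(2-\varepsilon)k$ satisfies
$$\log(2k+\gamma)\ \ge\ c\,\min\Big\{\frac{\min(s,k)\,k_A}{k},\ \log\frac1\delta\Big\}.$$

The proof finds about $\tau-k$ workers whose results determine a family of output functionals that is generic on almost every arc. It then shows that such a family needs about $k$ multiplications. We need two more lemmas.

**Lemma 2** (cf. [16]). Let $L,L'\ge1$, $d=L+L'-1$ and $p=L-1$. The map
$$\textstyle\bigwedge^pP_d\otimes P_{L'}\to\bigwedge^{p+1}P_d\otimes P_L^*,\qquad \omega\otimes b\mapsto\big(a\mapsto(ab)\wedge\omega\big)$$
is a bijection. In monomial bases its matrix has integer entries.

**Lemma 3.** Let $F$ be a homogeneous polynomial of degree $r$, and let $x$ be a centered circular complex Gaussian vector with covariance at least $\eta^2I$. For every $x^0\ne0$,
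$$\mathbb E\log|F(x)|\ge\log|F(x^0)|-r\log(e\|x^0\|/\eta).$$

*Proof of Theorem 1.* Commuting complex matrices have a common eigenvector. Restrict the two inputs to such eigenvectors and project the output onto their tensor product. This gives a scalar scheme with no larger $\gamma$ or $\delta$, so we may assume that the scheme is scalar.

Put $\beta=\varepsilon/20$, and suppose that the inequality fails for a very small $c$. In particular $k_A$ is large. Discard workers so that $s\le\beta k$, which changes only the constant $c$. Then $n\le2k$.

Take $J=\lceil8k/(\beta^2s)\rceil$. Lemma 1 applies, and
$$\zeta:=\delta+\xi\le\Gamma^{-C_*},\tag{2}$$
where $C_*$ can be made arbitrarily large by decreasing $c$. All exponents written $O(1)$ below are absolute.

*Step 1: a systematic form.* Choose $k$ columns $E$ of $D$ whose determinant has maximum modulus. Let $K$ be the set of the other $n-k$ workers. By Cramer's rule, $D=D_EY$ with all entries of $Y$ bounded by one. Hence (1) gives $\|D_E^{-1}\|\le\Gamma^{O(1)}$.

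For $i\in E$, let $H_i$ be the corresponding row of $D_E^{-1}$. Since $\|D\Phi-\Psi\|\le\delta$,
$$\Big\|\Phi_i-H_i\Psi+\sum_{i'\in K}Y_{ii'}\Phi_{i'}\Big\|\le\Gamma^{O(1)}\delta.\tag{3}$$
Put $H_i=0$ for $i\in K$. For a set $T$ of workers, define a Hermitian form on $P_k$ by
$$Q_T(f)=\min\{\zeta^2\|Z\|^2+\|\Phi_TZ\|^2:\ \Psi Z=f\}.$$
It is at most $(n+1)\|f\|^2$.

For a sufficiently large absolute constant $C_1$, the number $\eta=\Gamma^{-C_1}$ has the following property:

$(\ast)$ If $\|f\|=1$ and $Q_K(f)<\eta$, then $|H_i(f)|^2\ge\eta$ for more than $s$ workers $i$.

Indeed, suppose otherwise. Choose $S$ avoiding those workers, and let $Z$ attain the minimum in $Q_K(f)$. By (3),
$$1=\|f\|\le\gamma\|\Phi_SZ\|+\delta\|Z\|\le\Gamma^{O(1)}\sqrt\eta,$$
which is false. We also take $C_1$ large enough that $\eta\le1/16$ and that the forms $q$ in Step 2 satisfy $\eta^2I+q\le\eta^{-1}I$.

*Step 2: a few more workers see almost every arc.* Draw $t=\lceil\beta n\rceil$ workers independently and uniformly. Start from $q=Q_K$, and add $|H_i|^2$ to $q$ whenever $i$ is drawn. Call arc $j$ *good* if $q\ge\eta^2I$ on $O_j$. A good arc stays good.

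While arc $j$ is not good, some unit vector $f\in O_j$ has $q(f)<\eta^2$. By $(\ast)$, the next draw has $|H_i(f)|^2\ge\eta$ with probability at least $s/n$. Such a draw multiplies $\det(\eta^2I+q|_{O_j})$ by at least
$$1+\frac{|H_i(f)|^2}{\eta^2+q(f)}\ge\frac1{2\eta}.$$
The determinant never decreases, and it can grow in total by at most $\eta^{-3\dim O_j}$. So there are at most $4\dim O_j\le8k/J$ such draws.

If $p_j$ is the probability that arc $j$ is not good at the end, it follows that $tp_js/n\le8k/J$. Thus $p_j\le\beta$. Fix an outcome with at least $(1-\beta)J$ good arcs. Let $T$ consist of $K$ and the drawn workers. Then
$$|T|\le(1-\varepsilon+4\beta)k,\qquad q\le\Gamma^{O(1)}Q_T,\tag{4}$$
where the second inequality follows from (3).

For $g\in\mathbb C^k$, consider the functional $\psi(f)=\langle q^{1/2}f,g\rangle$. By (4),
$$|\psi(\Psi Z)|\le\Gamma^{O(1)}\|g\|\,\big(\zeta^2\|Z\|^2+\|\Phi_TZ\|^2\big)^{1/2}\quad\text{for all }Z.$$
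By duality,
$$\operatorname{dist}\big(\psi\circ\Psi,\ \operatorname{span}\{\Phi_i:i\in T\}\big)\le\Gamma^{O(1)}\|g\|\,\zeta.\tag{5}$$

*Step 3: a flattening of large rank.* Put
$$M=\lfloor\beta k_A\rfloor,\quad L=\lfloor k_A/M\rfloor,\quad L'=\lfloor k_B/M\rfloor,\quad d=L+L'-1,\quad p=L-1,$$
$$\Delta=\binom dpL'M=\binom d{p+1}LM.$$
Then $(1-3\beta)k\le dM\le k$. For functionals $\boldsymbol\psi=(\psi_0,\dots,\psi_{d-1})$ on $P_k$, define
$$\mathcal M(\boldsymbol\psi):\textstyle\bigwedge^p\mathbb C^d\otimes P_{k_B}\to\bigwedge^{p+1}\mathbb C^d\otimes P_{k_A}^*,\qquad \omega\otimes b\mapsto\Big(a\mapsto\sum_r\psi_r(ab)\,e_r\wedge\omega\Big).$$
If each form $\psi_r(ab)$ is replaced by a multiple of one worker's form $\Phi_i$, the resulting map has rank at most $\binom{d-1}p=\Delta/(dM)$. Combinations of the workers in $T$ therefore give rank at most
$$r_0:=|T|\Delta/(dM)\le(1-12\beta)\Delta.\tag{6}$$

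Let $\psi_r^0$ extract the coefficient of $z^{rM+M-1}$. Restrict $\mathcal M(\boldsymbol\psi^0)$ to $a\in P_{LM}$ and $b\in P_{L'M}$, and group the exponents by their residues modulo $M$. The result is $M$ copies of the map in Lemma 2. It is thus a $\Delta\times\Delta$ matrix with determinant of modulus at least one and norm at most $k$. Hence at least $(1-\beta)\Delta$ of its singular values are at least $\lambda:=k^{-1/\beta}$.

Let $\mathcal D(\boldsymbol\psi)$ be the block-diagonal matrix with one block for each good arc $j$. The block is defined like $\mathcal M(\boldsymbol\psi)$, using the forms $\psi_r(\Pi_j(ab))$ on $A_j\times B_j$. By Lemma 1, $\mathcal D(\boldsymbol\psi)$ is within $\xi\sum_r\|\psi_r\|$ of the restriction of $\mathcal M(\boldsymbol\psi)$ to the good arcs.

That restriction has codimension at most $2\beta k_A$ in $a$ and $2\beta k_B$ in $b$. By interlacing, it loses at most
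$$2\beta k_B\binom dp+2\beta k_A\binom d{p+1}\le5\beta\Delta$$
singular values, and the summation maps change the rest by a factor of at most four. By (2), the number $r_1$ of singular values of $\mathcal D(\boldsymbol\psi^0)$ that are at least $\lambda/8$ therefore satisfies
$$r_1\ge(1-6\beta)\Delta.\tag{7}$$

*Step 4: comparison.* In each block, fix the left and right singular subspaces of $\mathcal D(\boldsymbol\psi^0)$ counted in (7). Let $F_j(\boldsymbol\psi)$ be the determinant of block $j$ compressed to these subspaces. It is a homogeneous polynomial in the restrictions $\psi_r|_{O_j}$. Put $F=\prod_jF_j$, which has degree $r_1$.

Now take $\psi_r(f)=\langle q^{1/2}f,g_r\rangle$, with independent standard complex Gaussian vectors $g_r$. On each good $O_j$ these functionals have covariance at least $\eta^2I$. Applying Lemma 3 to every $F_j$ gives
$$\mathbb E\log|F(\boldsymbol\psi)|\ge r_1\log\frac{\lambda\eta}{8e\sqrt k}.\tag{8}$$

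Put $G=1+\max_r\|g_r\|$. The matrix $\mathcal D(\boldsymbol\psi)$ has norm at most $G\Gamma^{O(1)}$. By (5) and (6), it is within $G\Gamma^{O(1)}\zeta$ of a matrix of rank at most $r_0$. Hence
$$|F(\boldsymbol\psi)|\le(G\Gamma^{O(1)})^{r_1}\zeta^{\,r_1-r_0}.$$
We have $\mathbb E\log G=O(\log\Gamma)$, and (6) and (7) give $r_1-r_0\ge6\beta r_1$. Comparing with (8), we obtain
$$\log(1/\zeta)=O(\beta^{-2}\log\Gamma).$$
This contradicts (2) when $C_*$ is large. ∎

**Remark 1.** Decoding only approximately does not avoid the bound. If $sk_A/k\gg\log k$, a scheme as in Theorem 1 with polynomial amplification must have an error $\delta$ that is at least inverse polynomial.

## V. Generalized Matrix Embeddings

We now drop commutativity. A worker can then see a different part of every frequency band, and the proof above no longer applies. The following bound is weaker, but it is independent of $\ell_A$ and $\ell_B$.

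**Theorem 2.** For every $\sigma>0$ there is $c>0$ with the following property. Every scheme, with any $\ell_A$ and $\ell_B$, that has $s\ge\sigma k$, $k_A\ge\sigma k$ and $\tau\le k+k_A/50$ satisfies
$$\log(2k+\gamma)\ge c\,\min\{k,\ \log(1/\delta)\}.$$

We sweep through the arcs in order and construct two inputs that overlap on only one arc. Workers that have seen much of the first input will be silenced through the second, and workers that have seen little will be silenced through the first. The few that remain are made stragglers.

*Proof.* Suppose that the inequality fails for a very small $c$. Discard workers so that $s=\lfloor\min(\sigma k,k_A/1000)\rfloor$. Then $n-k\le0.021k_A$ and $n\le2.021k_B$.

Apply Lemma 1 with $\beta=1/80$ and $J=\lceil50n/s\rceil=O_\sigma(1)$. As before, $\delta+\xi$ is smaller than any prescribed power of $1/\Gamma$. Tensor the spaces $A_j$ and $B_j$ with $\mathbb C^{\ell_A}$ and $\mathbb C^{\ell_B}$. Write $\mathcal A_{\le j}$, $\mathcal B_{>j}$ and so on for partial direct sums. On these spaces the encoders have norm at most two.

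*Step 1: classifying the workers.* Let $h=\lfloor\ell_Ak_A/(10k_B)\rfloor$, and let $x_{ij}$ be the $(h+1)$-st singular value of $U_i$ on $\mathcal A_{\le j}$. It is nondecreasing in $j$.

For a large absolute constant $C$, the numbers $\Gamma^{-C\cdot250^r}$, $0\le r\le J$, bound $J$ disjoint intervals. One of these, say $(\eta,\eta^{1/250}]$, contains $x_{ij}$ for at most $n$ pairs $(i,j)$. Put $\mu=\log(1/\eta)$. We may assume that $\delta+\xi\le\eta^3$.

Let $t_i'$ be the first $j$ with $x_{ij}>\eta$, and let $t_i$ be the first $j$ with $x_{ij}>\eta^{1/250}$. Use the value $J+1$ if there is none. Call worker $i$ *undecided* at $j$ if $t_i'\le j\le t_i$. There are at most $2n$ undecided pairs, so at most $J/25$ arcs have more than $s$ undecided workers.

*Step 2: the first input.* On $\mathcal A_{<t_i'}$, choose $\tilde U_i$ of rank at most $h$ with $\|U_i-\tilde U_i\|\le\eta$ and $\|\tilde U_i\|\le2$. On $\mathcal A_{\le j}$ consider the form
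$$\|a\|^2+\eta^{-2}\sum_{i:\,t_i'>j}\|\tilde U_ia\|^2.$$
Minimizing over the components before $j$ gives a Schur complement $G_j\ge I$ on the $j$-th component.

Follow the log-determinant of the displayed form as $j$ increases. It starts at zero and gains $\log\det G_j$ when arc $j$ is added. Removing a worker lowers it by at most $h\log(1+4\eta^{-2})$, and removing all workers at the end returns it to zero. Therefore
$$\sum_j\log\det G_j\le hn\log(1+4\eta^{-2}).$$
If $e_j$ counts the eigenvalues of $G_j$ above $\eta^{-0.96}$, then
$$\sum_je_j\le2.1hn\le0.43\,k_A\ell_A.\tag{9}$$

*Step 3: the second input.* Define $G_j'$ in the same way from the form
$$\|b\|^2+\eta^{-2}\sum_{i:\,t_i<j}\|V_ib\|^2\quad\text{on }\mathcal B_{\ge j},$$
by minimizing over the components after $j$.

Order the workers with $t_i\le J$ by increasing $t_i$. On $\mathcal B_{>t_i}$, put
$$R_i=I+\eta^{-2}\sum_{i'\text{ before }i}V_{i'}^*V_{i'},\qquad \nu_i=\log\det(I+\eta^{-2}V_iR_i^{-1}V_i^*).$$
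Adding worker $i$ raises the log-determinant by $\nu_i$, and removing arc $j$ lowers it by $\log\det G_j'$. Telescoping gives $\sum_j\log\det G_j'=\sum_i\nu_i$.

Let $\mathcal Z$ be the sum of the tensor products of the $j$-th component of $\mathcal A$ and the $j'$-th component of $\mathcal B$, over $j<j'$. Put
$$F=\log\det(I+\eta^{-2}\Phi^*\Phi)\quad\text{on }\mathcal Z.$$
By Lemma 1 and (1), $\Phi Z$ is within $\eta^2\|Z\|$ of $\ker D$ for every $Z\in\mathcal Z$. That kernel has dimension $(n-k)\ell_A\ell_B$, so
$$F\le(n-k)\ell_A\ell_B\log(1+16n\eta^{-2})+n\ell_A\ell_B\eta^2\le0.0423\,\mu k_A\ell_A\ell_B.$$

For a lower bound on $F$, add the workers in the chosen order. The increment due to worker $i$ can only decrease when we restrict to a subspace. Restrict to $E_i\otimes\mathcal B_{>t_i}\subset\mathcal Z$, where $E_i\subset\mathcal A_{\le t_i}$ has dimension $h+1$ and $\|U_ia\|\ge\eta^{1/250}\|a\|$ on $E_i$.

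On this subspace the form accumulated before worker $i$ is at most $4I\otimes R_i$. The increment is thus at least
$$(h+1)\log\det\big(I+\tfrac14\eta^{1/125}\eta^{-2}V_iR_i^{-1}V_i^*\big)\ge(h+1)\big(\nu_i-\ell_B\log(4\eta^{-1/125})\big).$$
It follows that
$$\sum_i\nu_i\le\frac F{h+1}+n\ell_B\log(4\eta^{-1/125})\le0.44\,\mu k_B\ell_B.$$
If $e_j'$ counts the eigenvalues of $G_j'$ above $\eta^{-0.96}$, then
$$\sum_je_j'\le0.46\,k_B\ell_B.\tag{10}$$

*Step 4: an invisible product.* By (9) and (10), fewer than $0.94J$ arcs violate
$$\frac{e_j}{k_A\ell_A}+\frac{e_j'}{k_B\ell_B}\le\frac{0.95}J.$$
Choose an arc $j$ that satisfies this inequality and has at most $s$ undecided workers. Let $X$ and $X'$ be spanned by the eigenvectors of $G_j$ and $G_j'$ with eigenvalues at most $\eta^{-0.96}$. Then
$$\frac{\dim X}{k_A\ell_A}+\frac{\dim X'}{k_B\ell_B}\ge\frac{1.025}J.$$

Define $\phi(z)=\max\{\|a(z)\|^2/k_A:a\in X,\ \|a\|=1\}$, and define $\phi'$ similarly for $X'$. Both are at most one. Summing over an orthonormal basis of $X$ gives
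$$\int_{I_j}\phi\ge(1-\xi^2)\frac{\dim X}{k_A\ell_A},$$
and the analogous bound holds for $\phi'$. At some point of $I_j$ we therefore have $\phi+\phi'\ge1.02$, so both are at least $0.02$. This gives unit vectors $a_j\in X$ and $b_j\in X'$ with
$$\|\Psi(a_j\otimes b_j)\|\ge0.02\sqrt{k_Ak_B/k}\ge0.02.$$

Extend them to the minimizers $a\in\mathcal A_{\le j}$ and $b\in\mathcal B_{\ge j}$ that define the Schur complements. These satisfy $\|a\|,\|b\|\le\eta^{-0.48}$, together with
$$\|U_ia\|\le2\eta^{0.52}\ \text{ if }t_i'>j,\qquad \|V_ib\|\le\eta^{0.52}\ \text{ if }t_i<j.$$
Every worker that is not undecided thus returns an output of norm at most $4\eta^{0.04}$. Decoding from $\tau$ such workers gives
$$\|\Psi(a\otimes b)\|\le4\gamma\sqrt n\,\eta^{0.04}+4\delta\eta^{-0.96}<0.01.$$
However, $a\otimes b-a_j\otimes b_j\in\mathcal Z$, so $\|\Psi(a\otimes b)\|\ge0.02-\xi\eta^{-0.96}>0.01$. This is a contradiction. ∎

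## VI. Stable Schemes and Comparisons

### A. Threshold $(2+\varepsilon)k$

**Theorem 3.** For every $\varepsilon>0$ and $\rho>2+\varepsilon$ there is $C$ with the following property. If $k\ge C$ and $(2+\varepsilon)k\le n\le\rho k$, there is an exact real scalar scheme with $n$ workers, $\tau\le(2+\varepsilon)k$ and $\gamma\le k^C$.

The scheme replaces the circle by a surface on which functions cannot be sharply localized. Let $Y_0$ be a torus with a disc removed, equipped with a conformal structure. Its double $X_0$ has genus two and an antiholomorphic involution that fixes $\partial Y_0$. Give $X_0$ its hyperbolic metric.

The fundamental group of $Y_0$ is free on two generators, so two permutations of $N$ points define a cover of $Y_0$. For all large $N$, they can be chosen so that their Schreier graphs form an expander family [20]. Doubling this cover gives a connected unramified cover $\pi:X\to X_0$ of degree $N$ and genus $N+1$. The involution lifts and fixes $\pi^{-1}(\partial Y_0)$.

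Brooks [19] proved that finite covers of a fixed compact manifold have first Laplace eigenvalue bounded away from zero if and only if their Schreier graphs are expanders. Our covers therefore have a uniform spectral gap.

**Lemma 4.** Fix a Hermitian holomorphic line bundle of degree $e\ge1$ on $X_0$ and a finite set $Z_0\subset X_0$. There is a constant $C$, independent of $N$, such that every holomorphic section $f$ of the pulled-back bundle satisfies
$$\sup_X|f|\le N^C\max_{x\in S}|f(x)|$$
for every $S\subset\pi^{-1}(Z_0)$ with $|S|\ge(e+1)N$.

*Proof of Theorem 3.* Put $m=\lceil k/2\rceil$, and let $z_1,\dots,z_m$ be the roots of $z^{2m}=-1$ in the upper half-plane. Every real $f\in P_k$ satisfies $\|f\|^2=\frac1m\sum_j|f(z_j)|^2$. It therefore suffices to recover the numbers $a(z_j)b(z_j)$ with polynomial amplification.

Fix a large odd integer $\nu$ and a point $x_0\in\partial Y_0$, and set $N=\lceil2m/(\nu-3)\rceil$. Let $\mathcal V$ be the real space of meromorphic functions on $X$ that intertwine the involution with complex conjugation and whose poles have order at most $\nu$ and lie over $x_0$. By Riemann–Roch, $\dim\mathcal V=(\nu-1)N$.

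We regard these functions as sections of $\pi^*\mathcal O(\nu x_0)$, with a metric pulled back from $X_0$. Over any fixed finite set avoiding $x_0$, the pointwise norm is comparable to the absolute value.

Choose $(\nu+1)/2$ conjugate pairs of points in $X_0\setminus\partial Y_0$. The values of $f\in\mathcal V$ over them are described by $(\nu+1)N$ real coordinates. By Lemma 4, these coordinates control $\sup|f|$ up to a power of $N$.

Select $(\nu-1)N$ of the coordinates with maximum determinant in modulus. The others are combinations of these with coefficients bounded by one. The selected coordinates can thus be prescribed arbitrarily, at a polynomial cost in norm. Only $2N$ coordinates were omitted, so at least $(\nu-3)N/2\ge m$ complex values can be prescribed. Call their points $y_1,\dots,y_m$.

We obtain real linear maps $a\mapsto f_a$ and $b\mapsto f_b$ into $\mathcal V$, of polynomial norm, with $f_a(y_j)=a(z_j)$ and $f_b(y_j)=b(z_j)$.

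Fix $\lceil\rho\nu\rceil$ points of $\partial Y_0\setminus\{x_0\}$, and assign distinct points $w_i$ above them to the workers. Worker $i$ receives the real numbers $f_a(w_i)$ and $f_b(w_i)$ and returns their product. The function $f_af_b$ is a section of $\pi^*\mathcal O(2\nu x_0)$. By Lemma 4, any $\tau=(2\nu+1)N$ workers determine it, and hence its values at the $y_j$, with polynomial amplification.

Normalizing the encoders costs another polynomial factor. Finally, $\tau\le(2+\varepsilon)k$ when $\nu$ and then $k$ are large. ∎

**Complexity analysis.** Each worker stores one coded block of each input and performs one real block product. Once the matrices are precomputed, encoding and decoding take $O(k^2)$ block additions and scalings. Theorem 3 is an existence result, and we have not optimized its exponent.

### B. Below threshold $2k$

**Theorem 4.** Let $0<\varepsilon\le1/2$, $1\le s\le\varepsilon k$ and $\tau=\lceil(1+\varepsilon)k\rceil$. Evaluation at the $n$-th roots of unity, with $n=\tau+s$, gives an exact complex scalar scheme with $\gamma\le k(33/\varepsilon)^s$.

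*Proof.* Let $f\in P_k$, and let $z_0$ be the midpoint of two adjacent nodes. List the missing nodes $z_1,\dots,z_s$ in order of their angular distance $d_r$ from $z_0$. Then $d_r\ge\pi r/(2n)$ and $n\le3k$. Put
$$m_r=\min\{\lfloor\varepsilon k/s\rfloor,\lfloor\pi/d_r\rfloor\},\qquad E(z)=\prod_{r=1}^s\frac{z^{m_r}-z_r^{m_r}}2.$$
The polynomial $E$ vanishes at the missing nodes and has modulus at most one on $\mathbb T$. Moreover,
$$|E(z_0)|=\prod_r\sin\frac{m_rd_r}2\ge\prod_r\frac{\varepsilon r}{12s}\ge(\varepsilon/33)^s.$$
Since $\deg(Ef)<n$, Parseval's identity at the nodes gives $|E(z_0)f(z_0)|\le\|f|_S\|_2$. Applying it at the midpoints then gives $\|f\|\le(33/\varepsilon)^s\|f|_S\|_2$. Normalizing the encoders costs a factor $\sqrt{k_Ak_B}\le k$. ∎

**Remark 2.** Suppose that $k_A$ is proportional to $k$ and $\log k\ll s\le\varepsilon k$, and consider exact complex scalar schemes. By Theorems 1 and 4, the least possible $\log\gamma$ is $\Theta(s)$ at every threshold between $\lceil(1+\varepsilon)k\rceil$ and $(2-\varepsilon)k$. By Theorem 3, it drops to $O(\log k)$ at threshold $(2+\varepsilon)k$. The implied constants depend on $\varepsilon$ and on the proportionality constant.

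## VII. Conclusions and Future Work

For convolution with many stragglers, the algebraic recovery threshold is the wrong benchmark in finite precision. When $s=O(k)$ and $sk_A/k\gg\log k$, the stable threshold of scalar and commuting schemes is asymptotically twice as large. When $s$ and $k_A$ are proportional to $k$, no matrix embedding removes the gap.

We have not determined the exact factor for noncommuting embeddings, and the constant $1/50$ in Theorem 2 is not claimed to be sharp. Our lower bounds concern linear schemes and use the frequency structure of convolution. They do not apply to the unstructured matrix products of [3]. An explicit version of Theorem 3 with a small exponent would be of practical interest.

## Appendix

### A. Proof of Lemma 1

For an arc $I$, the form $\int_I|p|^2$ on $P_d$ has eigenvalues in $[0,1]$ and trace $d|I|$. We use this fact twice.

Let $m$ be $k_A$ or $k_B$. Inside $I_j$, take concentric arcs $I'$ and $I''$ of measures $(1-\beta/8)/J$ and $(1-\beta/4)/J$. The angular margin between successive arcs is $\omega=\pi\beta/(8J)$. Put $t=\lceil e\pi/\omega\rceil$ and $r=\lfloor\beta m/(8t)\rfloor$, and let $F$ be the multiple of
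$$\left(\frac{\sin(t\theta/2)}{t\sin(\theta/2)}\right)^{2r}$$
that has mean one. It is a nonnegative trigonometric polynomial of degree at most $\beta m/8$, so $F(0)\le m$. Consequently $F(\theta)\le me^{-2r}$ for $\omega\le|\theta|\le\pi$.

Convolve $F$ with the indicator of $I'$ and multiply by a power of $z$. This gives a polynomial $w$ of degree at most $\beta m/4$, with $|w|\le me^{-2r}$ off $I_j$ and $|w|\ge1/2$ on $I''$.

On $P_{m-\deg w}$, the form $\int_{I''}|p|^2$ has trace at least $(1-\beta/2)m/J$. At least $(1-\beta)m/J$ of its eigenvalues are therefore at least $\beta/(2J)$. Multiply the span of their eigenvectors by $w$ to obtain $A_j$ or $B_j$. For each element of this space, the ratio of its norm off $I_j$ to its full norm is at most
$$2\sqrt{2J/\beta}\;me^{-2r}\le\xi_0:=e^{-2c_0k_A/J},$$
for suitable $c_0$ and $C_0$.

Let $O_j$ be spanned by the eigenvectors of $\int_{I_j}|f|^2$ on $P_k$ with eigenvalue at least $1/2$. Then $\dim O_j\le2k/J$, and
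$$\|f-\Pi_jf\|\le\sqrt2\,\|f\|_{L^2(\mathbb T\setminus I_j)}.$$
This proves parts 1 and 2.

Unit vectors belonging to different arcs have inner product at most $2\xi_0$. The Gram matrices of the summation maps are thus within $2J\xi_0\le1/2$ of the identity, which proves part 3.

For unit vectors $a\in A_j$ and $b\in B_{j'}$, we have $\|ab\|\le2\sqrt k\,\xi_0$ if $j\ne j'$, and $\|ab-\Pi_j(ab)\|\le2\sqrt k\,\xi_0$ if $j=j'$. Summing squares over orthonormal bases bounds the operator in part 4 by $2k^{3/2}\xi_0\le\xi$. ∎

### B. Proof of Lemma 2

Represent an element of the domain by a polynomial $F(x_1,\dots,x_p;y)$ that is alternating in the $x_i$. Up to a nonzero constant, its image evaluated at $a=z^\alpha$ is
$$\sum_{t=0}^p(-1)^tx_t^\alpha\,F(x_0,\dots,\widehat{x_t},\dots,x_p;x_t).$$
Suppose that this vanishes for $\alpha=0,\dots,p$. The Vandermonde matrix $(x_t^\alpha)$ is invertible over the field of rational functions, so $F=0$. The map is therefore injective.

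The two spaces have equal dimension, because $\binom dpL'=\binom d{p+1}L$. The matrix entries in monomial bases are $0$ and $\pm1$. ∎

### C. Proof of Lemma 3

Write $x=\Sigma^{1/2}g$, where $\Sigma$ is the covariance and $g$ is standard. Choose the first coordinate axis along $v=\Sigma^{-1/2}x^0$, which has norm at most $\|x^0\|/\eta$.

The logarithm of the modulus of a polynomial is subharmonic in each coordinate. Replacing all the other coordinates of $g$ by zero therefore cannot increase the expectation. By homogeneity,
$$\mathbb E\log|F(x)|\ge\log|F(x^0)|-r\log\|v\|+r\,\mathbb E\log|g_1|.$$
Finally, $\mathbb E\log|g_1|>-1$. ∎

### D. Proof of Lemma 4

All constants are independent of $N$. Let $p_t$ be the heat kernel of $X$, let $v=4\pi N$ be its area, and let $\lambda>0$ be the uniform spectral gap. The values $p_1(x,x)$ are bounded by those on $X_0$. Hence
$$|p_t(x,y)-1/v|\le Ce^{-\lambda(t-1)}\qquad(t\ge1).$$

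The Green function is $G=\int_0^\infty(p_t-1/v)\,dt$. Split the integral at $t=1+\lambda^{-1}\log N$, and use $p_t\ge0$ on the first part. This gives $G\ge-g$ for a constant $g=O(\log N/N)$. Thus $H=G+g$ is nonnegative, and
$$\int_XH(x,y)\,dx=O(\log N).\tag{11}$$
Away from $y$, the function $H(\cdot,y)$ is subharmonic.

A nonzero section $f$ has $eN$ zeros, counted with multiplicity, and the pulled-back curvature is uniformly bounded. The Poincaré–Lelong formula and (11) give a constant $M_f$ such that
$$\log|f(x)|=M_f-2\pi\sum_{f(y)=0}H(x,y)+O(\log N).\tag{12}$$
In particular, $\log\sup|f|\le M_f+O(\log N)$.

Choose disjoint coordinate discs centered at the points of $Z_0$, and lift them to $X$. At most $eN$ lifted discs contain a zero of $f$. If $x$ is the center of any other disc and $y$ is a zero, subharmonicity bounds $H(x,y)$ by a constant times its integral over that disc. Summing over these centers and all zeros, (11) gives
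$$\sum_x\sum_{f(y)=0}H(x,y)=O(N\log N).$$
So, for a suitable constant $C'$, fewer than $N$ of these centers have inner sum greater than $C'\log N$.

Every set of $(e+1)N$ centers therefore contains one whose disc has no zero and whose inner sum is at most $C'\log N$. At that center, (12) gives $|f(x)|\ge N^{-C}\sup|f|$. ∎
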